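# Collapse of the Continuous-Time Recursive Prediction Error Estimator of State Noise

Claude

*Autonomous unpublished manuscript*

Abstract—**The continuous-time recursive prediction error method, with an unregularized gain and with reflection at the ends of a bounded interval, is analyzed for a stable first-order system. The only unknown is the state noise coefficient $\sigma$, which is estimated directly. The model is exact, and the averaged differential equation converges to $\pm\sigma$ from every nonzero start. Nevertheless, for any fixed initialization, with probability tending to one as $\sigma\to0$, the estimate converges to zero, a strict local maximum of the negative log likelihood. The probability of correct convergence has exact order $(\log(1/\sigma))^{-1/2}$. Its leading constant is identified when the initial gain is below an absolute constant. When the initial estimate and gain are scaled as $\sigma$ and $\sigma^2$, the limiting probability of failure is a hitting probability for a Bessel process of increasing dimension. It is positive exactly when the initial gain exceeds $\sigma^2$.**

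## I. Introduction

A Kalman filter needs the state noise covariance, which must often be estimated on line. DeWolf and Wiberg [1] extended Ljung's ordinary differential equation (ODE) technique [2] to continuous time and compared several estimators on this problem. They showed that the extended Kalman filter cannot learn the state noise. They concluded that the recursive prediction error (RPE) method can converge only to local minima of the negative log likelihood $J$ [1, Theorems 3 and 4].

Here, the RPE of [1] is applied to the first-order system of that paper, with the noise coefficient as the parameter. The conclusion fails, and it cannot be rescued by replacing "probability one" with any positive probability that is uniform in the true parameter. Matching upper and lower bounds are found for the probability of success, together with a sharp threshold for the initial gain.

Other convergence theorems control the gain from outside. Ljung and Söderström [3] regularize the information matrix, and Surace and Pfister [4] prescribe a deterministic gain in continuous time. Cénac, Godichon-Baggioni, and Portier [5] add a regularizing term to a stochastic Gauss–Newton method, although their simulations suggest that it has only a theoretical role. Pemantle [6] shows that unstable points are avoided when the noise does not vanish at them. Lamberton, Pagès, and Tarrès [7] study a trap at which it does vanish.

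The closest work is that of Ziyin *et al.* [8] and Chen *et al.* [9]. They show that multiplicative noise can make a local maximum attract stochastic gradient descent with a constant step, and [8] has a similar example for AMSGrad. The same local mechanism, classical stabilization by noise [10], operates here, and the word "collapse" is taken from [9]. The RPE, however, reduces its own gain as information accumulates, and would eventually leave the range in which that mechanism works. The question answered here is how often it gets that far. Lai and Robbins [11] found a different failure to accumulate information, caused by feedback.

The proofs use perturbed Lyapunov functions in the manner of Kushner [12]. Obtaining a survival probability by coupling with absorbed Brownian motion follows a pattern familiar from random walks [13].

Section II defines the estimator, Section III computes its averages, and Section IV states the theorems. The proofs are in the Appendices.

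## II. System Considered

The data are the output of the stationary system

$$dz=-z\,dt+\sigma\,dv,\qquad dy=z\,dt+dw, \tag{1}$$

where $v$ and $w$ are independent standard Wiener processes. Any other known stable pole and measurement noise level can be scaled to these. Throughout, $0\le\sigma<1$, $q=\sigma^2$, and $\kappa=\sqrt{1+q}-1$. As in [1, (37), (38)], the output is represented in innovations form,

$$dx=-x\,dt+\kappa\,d\nu,\qquad dy=x\,dt+d\nu, \tag{2}$$

with $x$ stationary and $\nu$ a standard Wiener process.

The model is (1) with $\sigma$ replaced by $\Sigma(\theta)=\theta$. Write $\rho$ for the product $t\,r(t)$ of [1], so that $1/\rho$ is the gain, and shift the initial time to zero. The RPE and the gradient method [1, (58)–(65)] coincide for one parameter, and become

$$d\theta=\rho^{-1}W\,d\epsilon-\operatorname{sgn}(\theta)\,d\Lambda,\qquad d\rho=W^2dt, \tag{3}$$

$$d\epsilon=dy-\hat x\,dt,\qquad d\hat x=-\hat x\,dt+P\,d\epsilon,\qquad dP/dt=\theta^2-2P-P^2, \tag{4}$$

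$$dW=-(1+P)W\,dt+\Pi\,d\epsilon,\qquad d\Pi/dt=2\theta-2(1+P)\Pi. \tag{5}$$

The projection required in [1] is implemented by reflection in $[-K,K]$, where $K\ge1$ is arbitrary. Thus $\Lambda$ is nondecreasing and grows only when $|\theta|=K$.

*Assumption A1)* The initial values of the estimator are deterministic, with $0<|\theta(0)|<K$, $\rho(0)=\rho_0>0$, $0\le P(0)\le K^2$, and $|\Pi(0)|\le K$.

The bounds on $P$ and $\Pi$ persist. The filters are therefore always stable, and (3)–(5) have a unique strong solution for all time. The error $\tilde x=x-\hat x$ satisfies

$$d\epsilon=\tilde x\,dt+d\nu,\qquad d\tilde x=-(1+P)\tilde x\,dt+(\kappa-P)\,d\nu, \tag{6}$$

so $(\theta,\rho,P,\Pi,W,\tilde x)$ is a Markov process. Its law and expectation are denoted by $\mathbb P_\sigma$ and $\mathbb E_\sigma$.

## III. Averaging

Itô's formula gives

$$\begin{aligned}
d\tilde x^2&=[(\kappa-P)^2-2(1+P)\tilde x^2]\,dt+2\tilde x(\kappa-P)\,d\nu,\\
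d(W\tilde x)&=[\Pi\tilde x^2+\Pi(\kappa-P)-2(1+P)W\tilde x]\,dt+[W(\kappa-P)+\Pi\tilde x]\,d\nu,\\
dW^2&=[2\Pi W\tilde x+\Pi^2-2(1+P)W^2]\,dt+2W\Pi\,d\nu .
\end{aligned} \tag{7}$$

For frozen $\theta$, the steady state has $P=\mu-1$ and $\Pi=\theta/\mu$, where $\mu=\sqrt{1+\theta^2}$. By (7), the stationary means of $\tilde x^2$, $W\tilde x$, and $W^2$ are, respectively,

$$J(\theta)=\frac{(1+\kappa-\mu)^2}{2\mu},\qquad f(\theta)=\frac{\theta(q-\theta^2)}{4\mu^3},\qquad g(\theta)=\frac{\theta^2(2+\theta^2+q)}{4\mu^5}. \tag{8}$$

For $\sigma>0$, the only minima of $J$ are $\pm\sigma$. The origin is a strict local maximum, with $J''(0)=-q/2$. The ODE of [1], in real time, is

$$d\theta/dt=f(\theta)/\rho,\qquad d\rho/dt=g(\theta). \tag{9}$$

Every solution with $\theta(0)\neq0$ moves monotonically to $\pm\sigma$.

To see what (9) omits, introduce the normalized estimate and the information clock,

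$$X=|\theta|\sqrt\rho,\qquad \ell=\log(\rho/\rho_0).$$

The local martingale $\int\operatorname{sgn}(\theta)\rho^{-1/2}W\,d\nu$, with $\operatorname{sgn}0=1$, has quadratic variation $\ell$. It therefore equals $B(\ell)$ for a Brownian motion $B$, possibly on an enlarged space [14, ch. V]. Where $\theta\neq0$,

$$dX=dB+\tfrac12X\,d\ell+\operatorname{sgn}(\theta)\rho^{-1/2}W\tilde x\,dt-\sqrt\rho\,d\Lambda. \tag{10}$$

Also,

$$f/g=\omega\,(q-\theta^2)/\theta,\qquad \omega=(1+\theta^2)/(2+\theta^2+q).$$

Formally replace $W\tilde x\,dt$ by $(f/g)\,d\rho$, and take $\theta$ and $q$ small. Then $\omega\approx1/2$, the terms proportional to $X$ cancel, and

$$dX\approx dB+\frac{q\rho}{2X}\,d\ell .$$

This is a Bessel equation of dimension $1+q\rho$. It suggests that $X$ must avoid zero, with almost no help from the drift, until the clock reaches about $\log(1/q)$. The Appendices make this precise.

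## IV. Recursive Prediction Error

Define the events of success and collapse by

$$\mathcal S=\{|\theta(t)|\to\sigma\},\qquad \mathcal C=\{\rho(\infty)<\infty\}.$$

Let $\tau(r)$ be the first time that $\rho\ge r$, and put $r_j=\rho_0e^j$ and $\tau_j=\tau(r_j)$. Let $X_j=X(\tau_j)$ if $\tau_j<\infty$, and $X_j=0$ otherwise.

*Theorem 1:* Fix $K$ and an initialization satisfying A1).

a) For every $\sigma$, $\theta(t)\to0$ almost surely on $\mathcal C$.

b) There are constants $0<c<C$ such that, for all sufficiently small $\sigma>0$,

$$\frac{c}{\sqrt{\log(1/\sigma)}}\le\mathbb P_\sigma(\mathcal S)\le1-\mathbb P_\sigma(\mathcal C)\le\frac{C}{\sqrt{\log(1/\sigma)}}. \tag{11}$$

c) The limit $h=\lim_j\mathbb E_0X_j$ exists in $(0,\infty)$. There is an absolute constant $\rho_*$ such that, if $\rho_0\ge\rho_*$, then as $\sigma\to0$,

$$\mathbb P_\sigma(\mathcal S)\sim1-\mathbb P_\sigma(\mathcal C)\sim\frac{h}{\sqrt{\pi\log(1/\sigma)}}. \tag{12}$$

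Moreover, $h\to X_0$ if $\rho_0\to\infty$ with $X_0$ and the initial values in (4), (5) held fixed.

*Remark 1:* Theorem 1 contradicts [1, Theorems 3-a) and 4]. The proof there uses $r(t)\ge r_0$ [1, Appendix B], whereas the algorithm guarantees only $t\,r(t)\ge t_0r_0$. On $\mathcal C$ the gain never tends to zero.

*Remark 2:* A random initialization, independent of the data and with a law that does not depend on $\sigma$, also has success probability tending to zero, by dominated convergence. By the union bound, so does any fixed finite bank of these estimators.

The next theorem lets the tuning depend on $\sigma$, to locate the gain at which collapse disappears.

*Theorem 2:* Fix $b_0>0$ and $x_0>0$. Let $\rho_0=b_0/\sigma^2$ and $\theta(0)=x_0/\sqrt{\rho_0}$, with $K$ and the other initial values fixed as in A1). Let $p_0$ be the probability that the solution of

$$dY=dB+\frac{b_0e^\ell}{2Y}\,d\ell,\qquad Y(0)=x_0, \tag{13}$$

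ever reaches zero. Then, as $\sigma\to0$,

$$\mathbb P_\sigma(\mathcal C)\to p_0,\qquad \mathbb P_\sigma(\mathcal S)\to1-p_0 .$$

Furthermore, $p_0>0$ if and only if $b_0<1$.

*Remark 3:* The choice $x_0=\sqrt{b_0}$ starts the estimator at the true value, and it can still collapse. The collapsing paths found in the proof never touch $\pm K$. Hence the unprojected estimator also collapses with positive probability when $b_0<1$ and $\sigma$ is small.

*Theorem 3:* Let $\sigma=0$ and assume A1). Then

$$\mathbb P_0\{\rho(\infty)>r\}\sim h\sqrt{2/(\pi\log r)}\qquad\text{as }r\to\infty.$$

In particular, $\mathbb P_0(\mathcal C)=1$. If $\rho_0\ge\rho_*$, then with probability one $\theta(t)\to0$ exponentially fast in $t$.

*Remark 4:* For $\sigma=0$, (9) conserves $\rho\theta^2/\mu$, so its solutions decay as $t^{-1/4}$. The estimator in Theorem 3 is thus much faster than its averaged trajectory. The use of ODE rates as bounds in [1, Section II] does not extend to this case.

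## Conclusions

For a first-order system parameterized by its state noise coefficient, every fixed tuning of the unregularized RPE fails with probability tending to one as the state noise becomes weak. The probability of success has exact order $(\log(1/\sigma))^{-1/2}$. In the scaling of Theorem 2, failure disappears exactly when the initial gain is at most the variance being estimated. None of this is visible in the averaged ODE. No claim is made for regularized gains or for other parameterizations, such as the innovations gain used in the worked examples of [1].

## Appendix A
## Estimates for the Filters and the Gain

Write $\mathcal LF$ for the coefficient of $dt$ in $dF$, and call the coefficient of $d\nu$ the diffusion coefficient. Put

$$Z=\theta^2+W^2+\Pi^2,\qquad N=\tilde x^2+W^2/K^2,\qquad V=Ze^{aN},$$

where $a>0$ is small and depends only on $K$. To permit restarts, any initial state is allowed for which $P$ and $\Pi$ obey the bounds in A1) and, for some $D$,

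$$\rho_0\ge1/D,\qquad X_0\le D,\qquad \mathbb EV(0)\le D\rho_0^4. \tag{14}$$

Positive constants $c$ and $C$ may depend on $K$, $D$, and the parameters fixed in a lemma, but not on $q$ or on the level $r$. Levels are taken large, bounded ones being absorbed in the constants.

The notation $\tilde O(u)$ means a bound $Cu(\log r)^C$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $C_Mr^{-M}$ for every $M$. *Stage $j$* is the time interval $[\tau_j,\tau_{j+1})$.

*Lemma 1:* For $r\ge\rho_0$ and $\lambda>0$, both

$$\mathbb E\int_0^{\tau(r)}V\,dt\qquad\text{and}\qquad\lambda\,\mathbb P\Big\{\sup_{t\le\tau(r)}V>\lambda\Big\}$$

are at most $C(r+\mathbb EV(0))$. On $\mathcal C$, almost surely $\int_0^\infty V\,dt<\infty$ and $V\to0$.

*Proof:* By (7), $\mathcal LN\le C-N$, and the diffusion coefficient of $N$ is $O(\sqrt N)$. Also

$$\mathcal LZ=\frac{2\theta W\tilde x}{\rho}+\frac{W^2}{\rho^2}+2W\Pi\tilde x+\Pi^2+4\Pi\theta-(1+P)(2W^2+4\Pi^2), \tag{15}$$

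which is at most $C(1+\sqrt N)Z$. The diffusion coefficient of $Z$ is $O(Z)$, and reflection decreases $Z$. For small $a$, it follows that

$$\mathcal LV\le(C-aN/2)V\le CZ-V. \tag{16}$$

Two bounded functions, neither affected by reflection, satisfy

$$\mathcal L(1-\cos W)\ge\tfrac12\Pi^2-C|W|\sqrt V,\qquad \mathcal L\Big(\Pi\sin\frac{\pi\theta}{2K}\Big)\ge\frac2K\theta^2-C|\Pi|\sqrt V.$$

Let $I(F)$ be the expected integral of $F$ up to a bounded localizing time not exceeding $\tau(r)$. Then $I(W^2)\le r$, and the Cauchy–Schwarz inequality gives

$$I(\Pi^2)\le C+C\sqrt{rI(V)},\qquad I(\theta^2)\le C+C\sqrt{I(\Pi^2)I(V)}.$$

Hence $I(Z)\le\delta I(V)+C_\delta r$ for every $\delta>0$. By (16), the expected terminal value of $V$, plus $I(V)$, is at most $\mathbb EV(0)+CI(Z)$. Taking $\delta$ small proves the first bound. Stopping also when $V$ reaches $\lambda$ proves the second.

Finally, $V-C\int Z\,dt$, stopped at $\tau(r)$, is a local supermartingale with an integrable lower bound. So $V$ converges on $\{\tau(r)=\infty\}$, and its integrability in time forces the limit to be zero. Q.E.D.

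By Lemma 1 and (14), w.o.p. the supremum and the integral of $V$ up to $\tau(3r)$ are below $\exp(\frac a2\log^2r)$. On that event, up to $\tau(3r)$,

$$N\ge\log^2r\ \Rightarrow\ Z\le r^{-2},\qquad \int W^2\,1_{\{N\ge\log^2r\}}\,dt\le1. \tag{17}$$

*Lemma 2:* Start from any state with $\rho\ge r$, $N\le\log^2r$, and $\theta=\theta_1$. Put

$$T=r^{1/4},\qquad s=\max(|\theta_1|,r^{-3/5}),\qquad m=q+s^2.$$

The following hold w.o.p.

a) On $[0,2T]$, $W$ and $\tilde x$ are $\tilde O(1)$, and $\theta-\theta_1=\tilde O(r^{-3/4})$.

b) On $[T,2T]$, $P$ and $\Pi$ differ from their steady states at $\theta_1$ by $\tilde O(sr^{-3/4})$ and $\tilde O(r^{-3/4})$, respectively. Also $W=\tilde O(s)$ and $\tilde x=\tilde O(m)$ there.

c) The averages of $W\tilde x$ and $W^2$ over $[T,2T]$ are $f(\theta_1)+\tilde O(sm\,r^{-1/8})$ and $g(\theta_1)+\tilde O(s^2r^{-1/8})$.

*Proof:* Suppose $d\zeta=-\alpha_t\zeta\,dt+\gamma_t\,d\nu$, with $\zeta(0)=0$, $\alpha_t\ge1$, and $|\gamma_t|\le1$. Then $\mathcal Le^{\zeta^2/2}\le1$, so

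$$\mathbb P\Big\{\sup_{[0,2T]}|\zeta|\ge\log r\Big\}\le(1+2T)e^{-(\log r)^2/2}. \tag{18}$$

Likewise, a stochastic integral with integrand bounded by one is w.o.p. $\tilde O(\sqrt T)$ on $[0,2T]$. These facts are applied with each integrand stopped when it first violates the bound already established for it.

They give the bounds in a) first for $\tilde x$, then for $W$, and then for the unreflected increments of $\theta$. The displacement of the reflected process is at most the oscillation of the unreflected one. This proves a).

If $\bar P$ and $\bar\Pi$ are the steady states at $\theta_1$, then

$$(P-\bar P)'=-(2+P+\bar P)(P-\bar P)+\theta^2-\theta_1^2,$$

$$(\Pi-\bar\Pi)'=-2(1+P)(\Pi-\bar\Pi)-2\bar\Pi(P-\bar P)+2(\theta-\theta_1).$$

This gives the bounds on $P$ and $\Pi$ already on $[T/2,2T]$. There $|\kappa-P|\le Cm$ and $|\Pi|\le Cs$, and a second use of (18) completes b).

For c), integrate the three identities (7) in turn over $[T,2T]$. Measure errors relative to $Tm^2$, $Tsm$, and $Ts^2$, respectively. Freezing $P$ and $\Pi$ costs $\tilde O(r^{-3/4}/s)=\tilde O(r^{-3/20})$. The boundary and martingale terms cost $\tilde O(T^{-1/2})=\tilde O(r^{-1/8})$. The remaining triangular system has the solution (8). Q.E.D.

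*Lemma 3:* Let $r=r_j$. There is an event $\mathcal A_j$, holding w.o.p., and a process $b$ with values in $\{0,q\rho\}$, with the following property. On $\mathcal A_j$, every subinterval $I$ of stage $j$ on which $|\theta|\ge r^{-3/5}$ is bounded. On $I$, $b=q\rho$ outside a set of $\ell$-measure at most $r^{-1/2}$, and

$$dX=dB+\big[(\tfrac12-\omega)X+\omega b/X\big]d\ell-\sqrt\rho\,d\Lambda+dE, \tag{19}$$

$$\Big|\int_IdE\Big|\le r^{-1/9}\Big(1+\int_I(X+b/X)\,d\ell\Big). \tag{20}$$

*Proof:* Let $t_0$ be the first time from $\tau_j$ on at which $|\theta|\ge r^{-3/5}$. Let $t_{i+1}$ be the first such time from $t_i+T$ on. Keep only those times that lie in the stage. Under (17), Lemma 2 applies at each $t_i$. Let $\mathcal A_j$ be the event that (17) holds and that the conclusions of Lemma 2 hold for all $i\le r^3$.

The blocks $[t_i+T,t_i+2T)$ are disjoint. Since $g(\theta)\ge c\theta^2$, each adds at least $1/r$ to $\rho$. There are consequently fewer than $r^3$ of the $t_i$. The intervals $[t_i,t_i+T)$ cover $I$, so $I$ is bounded and $W,\tilde x=\tilde O(1)$ on it.

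Set $b=q\rho$ on the blocks and $b=0$ elsewhere. By (10), equation (19) holds with

$$dE=\operatorname{sgn}(\theta)\rho^{-1/2}W\tilde x\,dt-\omega(b/X-X)\,d\ell .$$

Complete blocks cover $I$ except for a duration of at most $3T$. This remainder has $\ell$-measure $\tilde O(T/r)$. It contributes $\tilde O(T/\sqrt r)$ to $E$, because $W^2=\tilde O(\theta^2)$ wherever $b\neq0$.

On a complete block, Lemma 2 shows that both terms of $dE$ integrate to

$$\operatorname{sgn}(\theta)\,Tf(\theta(t_i))/\sqrt{\rho(t_i)}+\tilde O\big(Tsm\,r^{-1/8}/\sqrt r\big).$$

On the same block, $\int(X+b/X)\,d\ell\ge cTsm/\sqrt r$. Summing over the blocks gives (20). Q.E.D.

The next lemma concerns an infinite horizon, on which the filters have arbitrarily large relative fluctuations and $\theta$ can change sign.

*Lemma 4:* Fix $\bar b<1$. There are constants $r_*,c,C$, depending only on $\bar b$, with the following property. Let $0<\xi\le1$, $r\ge r_*$, $qr\le\bar b$, and $R=r^{1/100}$. Start from a state with $\rho=r$, $rP\le1/4$, and $r|\tilde x|\le R$. Suppose that either

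i) $rZ\le\xi^2$, or

ii) $r\theta^2\le\xi^2$ and $Z\le R\theta^2$.

Then, with probability at least $1-C\xi^c$,

$$\rho(\infty)\le(1+\sqrt\xi)r,\qquad |\theta(t)|\le C\sqrt{\xi/r}\;e^{-ct/r^2}\quad\text{for all }t\ge0. \tag{21}$$

*Proof:* It suffices to take $\xi$ small. The set $Z=0$ is invariant and is not reached from outside, since the equations for $(\theta,W,\Pi)$ are linear and homogeneous in those variables. So assume $Z>0$. Define

$$p=\frac{1-\bar b}{6},\qquad w=\frac W\theta,\qquad u=\frac\Pi\theta-1,\qquad n=\rho\tilde x,\qquad \beta=\rho(\kappa-P).$$

Let $S=(1+w^2+u^4+n^2)^{1/2}$, with $S=\infty$ when $\theta=0$. Work for now in the region

$$\rho\le(1+\sqrt\xi)r,\qquad r\theta^2\le\tfrac12,\qquad |W|\le1. \tag{22}$$

There is no reflection there, and the bound $rP\le1/4$ persists. Since $2\kappa\le q$, it follows that $-1\le2\beta\le1-3p$.

*First Lyapunov function.* Suppose $S\le R^2$. Up to errors $O(S^3/r)$ in the coefficients,

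$$dw=-w\,dt+(1+u)\,d\nu,\qquad du=-2u\,dt,\qquad dn=-n\,dt+\beta\,d\nu. \tag{23}$$

Also

$$\mathcal L|\theta|^p=\rho^{-2}|\theta|^p\big[pwn-\tfrac12p(1-p)w^2\big].$$

Take the corrector $\chi=\frac p2wn-\frac14p(1-p)w^2+u^2$. By (23), the last bracket plus $\mathcal L\chi$ equals, up to $O(r^{-1/2})$,

$$\tfrac p2\beta(1+u)-\tfrac14p(1-p)(1+u)^2-4u^2\le-\tfrac12p^2+\tfrac34p|u|-4u^2\le-\tfrac13p^2 .$$

The other terms from the product rule are $O(r^{-5/2}|\theta|^p)$. Hence

$$\mathcal L\big[|\theta|^p(1+\rho^{-2}\chi)\big]\le-\tfrac14p^2\rho^{-2}|\theta|^p.$$

Next, (23) gives $\mathcal LS^2\le C-2S^2$, and so $\mathcal LS\le C-S$. The diffusion coefficient of $S$ is $O(1+|u|)=O(\sqrt S)$. Therefore $G=r^{-3}e^{S/R}$ satisfies

$$\mathcal L(|\theta|^pG)\le|\theta|^pG\,(C-S/2)/R\le|\theta|^p(Cr^{-3}-G/R).$$

Thus $\Psi_1=|\theta|^p(1+\rho^{-2}\chi+G)$ obeys

$$\Psi_1\ge\tfrac12|\theta|^p,\qquad \mathcal L\Psi_1\le-cr^{-2}\Psi_1\qquad\text{when }S\le R^2 .$$

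*Second Lyapunov function.* Put $\langle n\rangle=\sqrt{1+n^2}$. Throughout (22), equation (15) gives

$$\mathcal LZ\le-2Z+6\theta^2+C\langle n\rangle Z/r. \tag{24}$$

Also $\mathcal L\langle n\rangle\le1-\langle n\rangle/2$, and the diffusion coefficient of $\langle n\rangle$ is bounded by one. For $H=Ze^{\langle n\rangle/R}$, it follows that

$$\mathcal LH/H\le-2+6\theta^2/Z+C/R-\langle n\rangle/(3R).$$

If $S\ge40R$, then either $\langle n\rangle\ge20R$ or $\theta^2/Z\le C/R$. In both cases the right side is at most $-1$. By concavity, $\Psi_2=2H^{p/2}$ obeys $\mathcal L\Psi_2\le-\frac p2\Psi_2$ when $S\ge40R$.

*Switching.* Begin with $\Psi=\Psi_1$ if $S\le40R$, and with $\Psi=\Psi_2$ otherwise. Switch to $\Psi_2$ when $S$ rises to $R^2$, and to $\Psi_1$ when $S$ falls to $40R$. By continuity, the switches do not accumulate. They never increase $\Psi$, because

$$\Psi_2\le CR^{2p}e^{pR/2}|\theta|^p\le r^{-3}e^R|\theta|^p\le\Psi_1\qquad\text{if }S=R^2,$$

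$$\Psi_1\le2|\theta|^p\le\Psi_2\qquad\text{if }S\le40R .$$

Either i) or ii) implies $\Psi(0)\le C(\xi^2/r)^{p/2}$.

Stop when $e^{ct/r^2}\Psi$ reaches $(\xi/r)^{p/2}$ or $\rho$ reaches $(1+\sqrt\xi)r$. Until then $r\theta^2\le C\xi$ and $W^2\le CR^4\xi/r$, so (22) holds and $e^{ct/r^2}\Psi$ is a nonnegative supermartingale. The first kind of stop therefore has probability at most $C\xi^{p/2}$.

In both phases, (24) implies $\mathcal LZ\le-Z+C\Psi^{2/p}$. Up to the stop, then,

$$\mathbb E\int W^2dt\le Z(0)+C(\xi/r)r^2\le C\xi r.$$

So the second kind of stop has probability at most $C\sqrt\xi$. If neither occurs, (21) holds. Q.E.D.

*Lemma 5:* Fix $\bar b<1$. Let $r=r_j$, let $r^{-1/20}\le\xi\le1$, and let $t_*$ be a stopping time. Outside an event of probability $C\xi^c$, if $t_*$ lies in stage $j$ with $q\rho(t_*)\le\bar b$ and $X(t_*)\le\xi$, then

$$\rho(\infty)\le(1+C\sqrt\xi)\rho(t_*),\qquad \sup_{t\ge t_*}X(t)\le C\sqrt\xi .$$

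*Proof:* Take $\xi$ small. From $t_*$, wait until $N\le\log^2r$. The wait is finite because $\mathcal LN\le C-N$. By (17), w.o.p. $|\theta|\le1/r$ during any such wait, and $\rho$ grows by at most one.

Then run for a further time $T$. By Lemma 2, w.o.p. $X$ stays below $2\xi$ and $\rho$ grows by $\tilde O(T)$. At the end, $\rho P\le1/4$ and $\rho\tilde x=\tilde O(1)$. Moreover $Z=\tilde O(\theta^2)$ if this run began with $|\theta|\ge r^{-3/5}$, and $\rho Z=\tilde O(r^{-1/5})$ otherwise. Apply Lemma 4 with $2\xi$ and $(1+\bar b)/2$. Q.E.D.

*Lemma 6:* Fix $0<\eta\le1/20$ and suppose $q\le r_j^{-1-2\eta}$. Let $U_j$ be the value at $\ell=j+1$ of the Brownian motion $X_j+B(\ell)-B(j)$, absorbed at zero. Then

$$\mathbb E|X_{j+1}-U_j|\le Cr_j^{-c},$$

and the events $\{\tau_{j+1}<\infty\}$ and $\{U_j>0\}$ differ with probability at most $Cr_j^{-c}$.

*Proof:* Write $r=r_j$. If $\tau_j=\infty$, both variables vanish, so consider $\tau_j<\infty$.

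First, for any fixed $0<\gamma\le1/20$, w.o.p. $X\le r^\gamma$ throughout stage $j$. To see this, consider the stages $i\le j$ with $r_i\ge r^\gamma$. W.o.p., all their events $\mathcal A_i$ hold and $B$ oscillates by at most $\log r$ on each $[i,i+1]$. Apply (19), (20) on intervals where $X\ge1$, using $\frac12-\omega\le q/4$. The supremum of $X$ in stage $i$ is then at most

$$(1+Cr_i^{-1/9})(X_i+2\log r).$$

The first of these stages starts with $X\le D+Cr^{\gamma/2}$. Iteration bounds $X$ by $C(r^{\gamma/2}+\log^2r)$, as required.

Let $U(\ell)=X_j+B(\ell)-B(j)$, without absorption. Let $t_*$ be the first time in the stage at which $X\le r^{-\eta}$. Before $t_*$ there is no reflection, $|\theta|\ge r^{-3/5}$, and $b/X\le er^{-\eta}$. Lemma 3 gives

$$|X-U|\le Cr^{-\eta}\quad\text{up to }\min(t_*,\tau_{j+1}). \tag{25}$$

Given $X_j$, the minimum of $U$ on $[j,j+1]$ has a bounded density. Discard the event, of probability $O(r^{-\eta})$, that this minimum lies within $(C+1)r^{-\eta}$ of zero.

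If $t_*$ does not occur, the stage is finite by Lemma 3. By (25), $U$ stays positive and $|X_{j+1}-U_j|\le Cr^{-\eta}$.

If $t_*$ occurs, (25) forces $U_j=0$. By Lemma 5, except with probability $Cr^{-c}$, $X$ thereafter stays below $Cr^{-\eta/2}$ and $\ell$ advances by at most $Cr^{-\eta/2}$. The stage can then end only if $|U|\le Cr^{-\eta}$ at some time within $Cr^{-\eta/2}$ of $j+1$. This also has probability at most $Cr^{-c}$.

The assertion about events follows, with $c$ independent of $\gamma$. Choose $\gamma<c/2$. The exceptional events then contribute $O(r^{-c/2})$ to the expectation. Indeed, $X\le r^\gamma$ w.o.p., $X\le K\sqrt{er}$ always, and the oscillation of $B$ has Gaussian tails. Q.E.D.

Let $\mathcal G_j$ be the event that, for every $i\ge j$, $\mathcal A_i$ holds and $B$ oscillates by at most $i^{1/4}$ on $[i,i+1]$. Then $\mathbb P(\mathcal G_j)\ge1-C/j$.

*Lemma 7:* For $j$ larger than a constant, the following hold on $\mathcal G_j$.

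a) Over any subinterval of a stage $i\ge j$ on which $1\le X\le i$, the increments satisfy

$$\Delta X\ge\Delta B+\frac1{4i}\int b\,d\ell-r_i^{-1/10}. \tag{26}$$

b) If $qr_j\ge j^5$ and $X_j\ge j^{1/3}$, then $\mathcal S$ occurs.

*Proof:* Part a) follows from Lemma 3, since there is no reflection, $\omega\ge1/3$, $\frac12-\omega\ge-\theta^2/4$, and $r_i\ge e^i/D$.

For b), note that $qr_i\ge i^5$ for all $i\ge j$. Suppose $X_i\ge i^{1/3}$. By (26), $X$ cannot fall by more than $i^{1/4}+1$ within the band $[1,i]$ during stage $i$. So $X>1$ throughout, and the stage is finite. Also $X$ must be at least $i$ at some time, since otherwise (26) would give $\Delta X\ge i^4/8-i^{1/4}-1>i$. Hence

$$X_{i+1}\ge i-i^{1/4}-1\ge(i+1)^{1/3}.$$

By induction, $\rho\to\infty$ and $X>1$ from $\tau_j$ on.

Now (19) becomes

$$d|\theta|=\omega\Big(\frac{b}{\rho|\theta|}-|\theta|\Big)d\ell-d\Lambda+\rho^{-1/2}(dB+dE).$$

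Integrate the last term by parts, using the monotonicity of $\rho$ and (20). On a subinterval of stage $i$, its integral is bounded by

$$Ci^{1/4}r_i^{-1/2}+Cr_i^{-1/9}\int\Big(|\theta|+\frac b{\rho|\theta|}\Big)d\ell .$$

Fix a small $\delta>0$. In late stages, $|\theta|$ therefore increases at an $\ell$-rate bounded away from zero while $|\theta|\le\sigma-\delta$. It decreases at such a rate while $|\theta|\ge\sigma+\delta$. Both statements hold up to errors that are summable over the stages. Thus $|\theta|\to\sigma$. Q.E.D.

## Appendix B
## Proofs of Theorems 1–3

The estimator is a functional of $y$. On $[0,t]$, the relative entropy of the law of $y$ with respect to Wiener measure is at most $\frac12\mathbb E\int_0^t z^2\,ds=qt/4$. So, as $\sigma\to0$, the law of the estimator on a bounded time interval converges in total variation to its law at $\sigma=0$. Also $x(t)\to0$ in probability. These two facts are called *finite-time continuity*.

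*Lemma 8:* Fix $\eta$ as in Lemma 6, $\alpha\ge0$, and $j\ge0$. As $k\to\infty$,

$$\sqrt{\pi k/2}\;\mathbb P\{\tau_k<\infty,\ X_k\ge\alpha\sqrt k\}=e^{-\alpha^2/2}\,\mathbb EX_j+O(r_j^{-c})+o(1). \tag{27}$$

This is uniform in $q\le r_k^{-1-2\eta}$ and in initial states satisfying (14) with $\rho_0$ bounded. Also, $h=\lim_i\mathbb E_0X_i$ exists, and $|h-\mathbb E_0X_j|\le Cr_j^{-c}$.

*Proof:* Let $F(\xi,t)$ be the probability that absorbed Brownian motion started at $\xi$ exceeds $\alpha\sqrt k$ at time $t$. By the reflection principle,

$$F(\xi,t)=\mathbb P\{|B(t)-\alpha\sqrt k|<\xi\},$$

which is Lipschitz in $\xi$ with constant $t^{-1/2}$. The Markov property gives $\mathbb EF(X_i,k-i)=\mathbb EF(U_i,k-i-1)$. By Lemma 6, for $k\ge2j+2$,

$$|\mathbb EF(X_{k-1},1)-\mathbb EF(X_j,k-j)|\le\sum_{i=j}^{k-2}\frac{Cr_i^{-c}}{\sqrt{k-i-1}}\le\frac{Cr_j^{-c}}{\sqrt k}.$$

The probability in (27) differs from $\mathbb EF(X_{k-1},1)$ by $O(r_k^{-c})$. For $\alpha=0$ this is the second assertion of Lemma 6. For $\alpha>0$ it follows from the first, since $U_{k-1}$ has a bounded density on $(0,\infty)$. As $X_j\le K\sqrt{r_j}$, expanding $F(X_j,k-j)$ proves (27).

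Absorbed Brownian motion is a martingale, so $\mathbb EU_i=\mathbb EX_i$. Summing Lemma 6 at $q=0$ gives the assertions about $h$. Q.E.D.

*Lemma 9:* Assume A1). For every sufficiently large $r$ there is a time $t$ such that the event

$$r/2<\rho(t)<2r,\qquad 1<X(t)<2,\qquad V(t)<\rho(t)^4 \tag{28}$$

has probability bounded away from zero for all sufficiently small $\sigma\ge0$.

*Proof:* By symmetry, take $\theta(0)>0$. Let $\mathbb Q$ be the law of (3)–(5) when $\epsilon$ itself is a Wiener process, with $\tilde x=-\hat x$. By Girsanov's theorem and localization, $\mathbb Q$ and $\mathbb P_0$ are equivalent on bounded time intervals. The proof of Lemma 1 holds under $\mathbb Q$, with some drift terms absent.

Under $\mathbb Q$, until reflection, $\theta$ is a Brownian motion in the clock $1/\rho_0-1/\rho$. Consider the event that this Brownian motion stays in $(0,K)$ up to time $1/\rho_0-1/r$ and ends in $(r^{-1/2},2r^{-1/2})$. Its probability is at least $c_1/r$, with $c_1>0$ depending on the initialization, because the density of killed Brownian motion vanishes linearly at the boundary.

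On this event $\tau(r)<\infty$. Otherwise $\mathcal C$ would occur with $\theta$ bounded away from zero, contrary to Lemma 1. The same lemma shows that $V(\tau(r))\ge r^4$ has probability $O(r^{-3})$.

Thus (28) holds at $\tau(r)$ with positive $\mathbb Q$-probability. The conditions are open, so the same is true at some rational time. Equivalence and finite-time continuity complete the proof. Q.E.D.

*Proof of Theorem 3:* Take $q=\alpha=0$ in (27), and let first $k$ and then $j$ tend to infinity. This gives the tail formula, provided $h>0$.

To prove positivity, restart from a state satisfying (28), which obeys (14) with $D=2$. For large $r$, (27) with $j=0$ shows that the next $k$ stages are completed with probability at least $c/\sqrt k$. Lemma 9 then gives $h>0$.

On $\mathcal C$, Lemma 1 gives $Z\to0$ and $\int\theta^2dt<\infty$. Hence $P\to0$ and $\int P^2dt<\infty$. The first identity in (7), with $\kappa=0$, now shows that $\tilde x^2$ converges and is integrable in time, so $\tilde x\to0$.

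Let $\rho_*$ be the constant $r_*$ of Lemma 4 for $\bar b=1/2$. If $\rho_0\ge\rho_*$, then for every $\xi$ the hypotheses of that lemma hold at an almost surely finite stopping time. Exponential convergence thus has probability at least $1-C\xi^c$ for every $\xi$. Q.E.D.

*Proof of Theorem 1:* Part a) is contained in Lemma 1. The existence and positivity of $h$ have been shown, and $h\to X_0$ follows from Lemma 8 with $j=0$.

Fix $\eta$ and $\alpha>0$. Let $k$ be the largest integer with $q\le r_k^{-1-2\eta}$, so that

$$k\sim\frac{2\log(1/\sigma)}{1+2\eta}.$$

Put $k'=k+\lfloor3\eta k\rfloor$. For small $\sigma$, $qr_{k'}\ge e^{\eta k/2}\ge k'^5$.

Suppose that $\mathcal G_k$ holds, that $X_k\ge\alpha\sqrt k$, and that $B$ oscillates by at most $\alpha\sqrt k/2$ on $[k,k']$. Apply (26), summed over stages, from the last visit of $X$ to the level $\alpha\sqrt k$. It shows that $X$ cannot fall to $\alpha\sqrt k/3$ before $\tau_{k'}$. By Lemma 3 that time is finite, and Lemma 7-b) gives $\mathcal S$.

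The condition on $B$ is independent of $X_k$. It fails with probability at most $C_0\sqrt\eta/\alpha$, where $C_0$ is absolute. Together with a), this yields

$$\Big(1-\frac{C_0\sqrt\eta}{\alpha}\Big)\mathbb P_\sigma\{X_k\ge\alpha\sqrt k\}-\frac Ck\le\mathbb P_\sigma(\mathcal S)\le1-\mathbb P_\sigma(\mathcal C)\le\mathbb P_\sigma\{\tau_k<\infty\}. \tag{29}$$

The upper bound in (11) follows from (27) and (29). For the lower bound, take $\alpha=1$ and fix $\eta$ with $C_0\sqrt\eta\le1/2$. For large fixed $r$, (27) with $j=0$ and (29) give success probability at least $c/\sqrt{\log(1/\sigma)}$, uniformly over starting states in (28). Lemma 9 and the Markov property finish b).

Now let $\rho_0\ge\rho_*$. It is claimed that, for each $j$,

$$\mathbb E_\sigma X_j\to\mathbb E_0X_j\qquad\text{as }\sigma\to0. \tag{30}$$

Given $\xi$, the proof of Theorem 3 supplies a deterministic time $t_1$ at which

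$$\rho<t_1,\qquad \rho Z<\xi^2,\qquad \rho P<\tfrac14,\qquad \rho|\tilde x|<1$$

with $\mathbb P_0$-probability at least $1-\xi$. By finite-time continuity, Lemma 4 applies at $t_1$ with $\mathbb P_\sigma$-probability at least $1-2\xi$ for all small $\sigma\ge0$. Since $X_j\le K\sqrt{r_j}$, it follows that

$$\mathbb E_\sigma[X_j;\ \tau_j>t_1]\le C\sqrt{r_j}\,\xi^c$$

for these $\sigma$. The expectation over $\{\tau_j\le t_1\}$ converges by finite-time continuity. This proves (30).

Insert (27) and (30) into (29). Let $\sigma\to0$, $j\to\infty$, $\eta\to0$, and $\alpha\to0$, in that order. The result is (12). Q.E.D.

*Proof of Theorem 2:* A Bessel process started above zero never reaches zero if its dimension is at least two. If its dimension is less than two, it reaches zero before any given positive time with positive probability [14, ch. XI].

Construct $Y$ from the Brownian motion $B$ of (10). Let $\ell_0$ be its hitting time of zero, and let $\ell_c=\max(0,\log(1/b_0))$. The dimension $1+b_0e^\ell$ is at least two from $\ell_c$ on, so comparison excludes $\ell_c<\ell_0<\infty$. If $\ell_0=\ell_c>0$, the positive drift would force $B$ to attain its minimum on $[0,\ell_c]$ at $\ell_c$, which has probability zero. Thus $p_0=\mathbb P\{\ell_0<\ell_c\}$, which vanishes if $b_0\ge1$. If $b_0<1$, comparison with a dimension below two on a short interval gives $p_0>0$.

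Here (14) holds with a fixed $D$, $\rho_0\to\infty$, and $q\rho=b_0e^\ell$. Fix $j$ and a small $\xi>0$. While $X$ is in a compact subset of $(0,\infty)$, there is no reflection and $\omega\to1/2$ uniformly. By Lemma 3 and Gronwall's inequality, $X-Y\to0$ uniformly in probability, up to the earlier of $\ell=j$ and the first visit of $Y$ to $\xi/2$. The clock reaches that value with probability tending to one, because the intervals in Lemma 3 are bounded.

Take $j>\ell_c$ and $\delta>0$. On $\{\ell_0\le\ell_c-\delta\}$, apart from an event of vanishing probability, $X$ falls to $\xi$ while $q\rho\le e^{-\delta}$. Apply Lemma 5 in each of the finitely many stages concerned. Letting $\xi\to0$ and then $\delta\to0$ gives

$$\liminf_{\sigma\to0}\mathbb P_\sigma(\mathcal C)\ge p_0.$$

Comparison with dimension three shows that $\mathbb P\{\ell_0=\infty,\ Y(j)\le2j^{1/3}\}\to0$ as $j\to\infty$. Also $qr_j=b_0e^j\ge j^5$ for large $j$. Apply Lemma 7-b), and let $\xi\to0$ and then $j\to\infty$. This gives

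$$\liminf_{\sigma\to0}\mathbb P_\sigma(\mathcal S)\ge1-p_0.$$

For $\sigma>0$ the two events are almost surely disjoint, so both limits exist and have the stated values. Q.E.D.
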